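# Optimal Sparse Identification in the $L_1$ Norm from Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the *sparse identification problem*: given a sketch of an arbitrary vector $x\in\mathbb R^n$, find a set $S$ of $O(k)$ coordinates such that $\|x-x_S\|_1$ is at most $1+\epsilon$ times the error of the best $k$-term approximation of $x$. The first steps of the Expander Matching Pursuit of Indyk and Ružić solve this problem from $O(k\log(n/k))$ linear measurements, and they use the measurements only by comparing them. We ask what happens when the comparisons must be fixed in advance or, more generally, when only the sign of each linear measurement is recorded.

We show that the optimal number of signs is
$$\Theta\Big(k\log(n/k)\cdot\frac{\log k}{\log\log(n/k)}\Big)$$
for all $n$ between a constant multiple of $k$ and a quasi-polynomial in $k$. For $k=\sqrt n$, say, this is $\Theta(k\log^2 n/\log\log n)$. The upper bound is attained by a deterministic, noise-resilient scheme with near-linear decoding time. The lower bound holds for every real matrix, every decoder and every finite approximation factor.

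## 1 Introduction

A vector $x\in\mathbb R^n$ can be summarized by a short linear *sketch* $Ax$, from which one can compute a nearly best sparse approximation of $x$. This fact underlies compressed sensing and many data stream algorithms. The computation has two parts: finding the positions of the important coordinates, and estimating their values. The values are real numbers, but the positions take only $O(k\log(n/k))$ bits to write down. One may therefore hope to find the positions from a sketch that is itself a short string of bits.

In this paper we study sketches of the form $\operatorname{sign}(Mx)\in\{-1,0,1\}^m$, as in *one-bit compressed sensing* [BB08]. Let $x_S$ be the vector that agrees with $x$ on $S$ and is zero elsewhere. Let $K$ index $k$ coordinates of largest magnitude, and put $\mathrm{Err}_k(x)=\|x-x_K\|_1$. An *identification scheme* with *list size* $L$ and *approximation factor* $C$ consists of an $m\times n$ matrix $M$ and a decoder. For **every** $x\in\mathbb R^n$, the decoder must map $\operatorname{sign}(Mx)$ to a set $S$ such that
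$$|S|\le L\qquad\text{and}\qquad \|x-x_S\|_1\le C\cdot \mathrm{Err}_k(x). \tag{1}$$
There is no additive error term, and no assumption on the sparsity or the dynamic range of $x$.

The problem is suggested by the Expander Matching Pursuit (EMP) of Indyk and Ružić [IR08]. Most greedy algorithms find the smaller coordinates after subtracting estimates of the larger ones, which cannot be done with signs. EMP instead fixes its support before subtracting anything. It takes medians of the entries of $c=Ax$, keeps the $2k$ largest in magnitude, and enlarges this set by a closure operation that depends only on $A$. The result already satisfies (1) [IR08, Lemma 8], and it is determined by the relative order of the numbers $\pm c_j$. Each comparison between these numbers is the sign of a linear measurement. However, recording all of them takes about $k^2\log^2(n/k)$ signs.

Earlier work on one-bit sketches is summarized in Figure 1. The results on support recovery [ABK17, FGM19, MMP22, LM25] concern vectors that are exactly $k$-sparse. Results for general vectors, such as the instance-optimal bounds of Chen and Maleki [CM26], estimate the direction of $x$. They necessarily have an additive error, and so may lose coordinates that are small compared to $\|x\|_2$ but large compared to $\mathrm{Err}_k(x)$. To our knowledge, the guarantee (1) has not been studied for signs.

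| Paper | Sketch | Vectors | Sketch length | Guarantee |
|---|---|---|---|---|
| [IR08] | reals | all | $k\log(n/k)$ | (1), $C=1+\epsilon$ |
| [IR08], all comparisons | signs | all | $k^2\log^2(n/k)$ | (1), $C=1+\epsilon$ |
| [ABK17] | signs | $k$-sparse | $k^2\log n$ | $S$ is the support |
| [MMP22] | signs | $k$-sparse | $k^{3/2}\log(n/k)$ | $S$ contains the support |
| [MMP22] | signs | $k$-sparse | $k\log(n/k)$ | $S$ misses at most $\epsilon k$ nonzeros |
| [CM26] | signs | unit | $m$ | $\ell_2$ error $\tilde O(k/m+\mathrm{Err}_k(x)/\sqrt k)$ |
| This paper | signs | all | $k\log(n/k)\frac{\log k}{\log\log\min(k,\,n/k)}$ | (1), $C=1+\epsilon$ |
| This paper, lower bound | signs | all | $k\log(n/k)\big(1+\frac{\log k}{\log\log(n/k)}\big)$ | (1), any finite $C$ |

*Figure 1: Schemes in which one matrix works for all vectors of the stated class. Constant factors are omitted, $\epsilon>0$ is a constant, and all lists have size $O(k)$.*

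**Our results.** We give a scheme with $C=1+\epsilon$ and $L=O(k/\epsilon)$ (Theorem 5), and a lower bound for all schemes with $L=O(k)$ (Theorem 10). The bounds appear in the last two rows of Figure 1. They agree up to a constant factor as long as $\log n\le(\log k)^{O(1)}$.

For comparison, $O(k\log(n/k))$ real measurements suffice, and so do $O(k\log(n/k))$ adaptively chosen signs (Section 3.3). The factor $\log k/\log\log(n/k)$ is thus the exact cost of giving up both precision and adaptivity.

The same two bounds hold for a robust form of support recovery. There $x$ is $k$-sparse and $S$ must contain its support, but a measurement equal to zero may be reported with any sign. The upper bound improves on the $k^{3/2}\log(n/k)$ of [MMP22] for lists of size $O(k)$, even though that scheme relies on exact zero tests.

**Our techniques.** For the upper bound we take an expander sketch, split it into small blocks, and record the order of magnitudes inside each block. The decoder alternates between marking the largest unmarked entries of every block and applying the closure operation of EMP. Closures started from a set of right vertices also appear in Viderman's decoder for expander codes [Vid13]. Each round handles all but a small fraction of the remaining large coordinates. Coordinates that are lost are charged to marked entries. No entry is charged twice, so the error does not grow with the number of rounds.

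For the lower bound we use vectors whose entries decay very quickly, so that each measurement sees only its largest coordinate. We look for a few large groups of columns such that the signs reveal nothing about the order inside a group. For an arbitrary matrix such groups need not exist. We create them by placing huge values on $k/2$ other coordinates, which hide all rows where two members of a group meet.

The main tool here is a covering inequality for random sets (Lemma 7). Its closest relative is the theorem of Hunter, Milojević, Sudakov and Tomon [HMST24] that a random subset of an $m$-element set is covered by $u$ independent copies with probability at least $2^{-O(m/u)}$. We have to cover only the collisions inside a group, but we need an exponent of order $m/u^2$.

The case $n=\Theta(k)$, where our bound is $\Theta(k\log k)$, is analogous to approximate sorting and selection with one round of comparisons, studied by Alon and Azar [AA88, AA91]. Peeling a fixed comparison graph in rounds, and hiding the order inside layers, are familiar ideas from that setting. Covered columns were used for one-bit lower bounds in [ABK17]. Our count of monotone paths under a random order follows Nguyen and Onak [NO08].

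**Limitations.** As in [IR08], the matrix is obtained by the probabilistic method. We have not optimized the dependence on $\epsilon$. The hard vectors have a very large dynamic range. When $n$ exceeds every quasi-polynomial in $k$, both bounds remain valid but no longer match.

## 2 Preliminaries about expander graphs

Logarithms are natural unless a base is shown. Throughout, $k\ge16$, $n\ge 16k$, $[n]=\{1,\dots,n\}$, and
$$\ell=\log(n/k),\qquad r=\frac{\log k}{\log\min(\ell,\log k)} .$$

We use bipartite graphs with left part $[n]$ and left degree $d$. Right vertices are called *buckets*, and $\Gamma(T)$ is the set of neighbors of $T\subseteq[n]$.

**Definition 1.** Such a graph is an *$(s,d,\eta)$-expander* if $|\Gamma(T)|\ge(1-\eta)d|T|$ whenever $|T|\le s$.

**Definition 2.** The graph is *blocked* if its buckets are divided into $d$ *tables*, every left vertex has one neighbor in each table, and each table is divided into $g$ *blocks* of $\Delta$ buckets.

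Given $T\subseteq[n]$ and an integer $\lambda\ge1$, an edge $(i,j)$ with $i\in T$ is *crowded* if $j$ has another neighbor in $T$, or if the block of $j$ receives at least $2\lambda$ edges from $T$. We write $\mathrm{Cr}(T,\lambda)$ for the set of $i\in T$ with more than $d/4$ crowded edges.

A random blocked graph has the following properties. The proof is in the appendix.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that for every $\eta\in(0,1/20]$ there exist a blocked graph with $d=O(\ell/\eta)$, $g=\lceil k/r\rceil$, $\Delta=O(r/\eta^2)$, and positive integers $\lambda_1,\dots,\lambda_p$, satisfying:*

*(a) $g\sum_t\lambda_t\le C_0k$;*

*(b) if $|T_1|\le k$ and $T_{t+1}=\mathrm{Cr}(T_t,\lambda_t)$ for $t=1,\dots,p$, then $T_{p+1}=\emptyset$;*

*(c) the graph is an $(s,d,\eta)$-expander for $s=\lfloor 20C_0k/\eta\rfloor+1$.*

We also need a variant of the collision bound of [BGI+08].

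**Lemma 2.** *Let $A$ be the adjacency matrix of an $(s,d,\eta)$-expander, with rows indexed by buckets. Let $y\in\mathbb R^n$, and let $F$ consist of the $|F|\le s/2$ coordinates of $y$ of largest magnitude. Suppose that a set $B$ of buckets contains at least $d/2$ neighbors of every $i\in F$. Then*
$$\tfrac d2\|y_F\|_1\le\|(Ay)_B\|_1+4\eta d\|y\|_1 .$$

*Proof.* Assume $F\ne\emptyset$. Order the coordinates by non-increasing magnitude, with $F$ first. Give the edge $(i,j)$ weight $|y_i|$, and call it *secondary* if $j$ is adjacent to an element of $F$ that precedes $i$. If $Q$ is a prefix of $F$, or a superset of $F$ of size at most $s$, then at most $d|Q|-|\Gamma(Q)|\le\eta d|Q|$ secondary edges leave $Q$.

Consider a prefix of length $u>|F|$. Cut its part outside $F$ into at most $u/|F|$ pieces of size at most $|F|$, and apply the last bound to the union of $F$ with each piece. It follows that, for every $u$, at most $2\eta du$ secondary edges leave the first $u$ coordinates. By summation by parts, the secondary edges have total weight at most $2\eta d\|y\|_1$.

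A bucket $j\in\Gamma(F)$ has exactly one edge that is not secondary. Hence the total weight of its edges is at most $|(Ay)_j|$ plus twice the weight of its secondary edges. Summing over $j\in B\cap\Gamma(F)$ proves the lemma. □

## 3 Sparse identification

Fix $\epsilon\in(0,1]$ and put $\eta=1/\lceil20/\epsilon\rceil$. Let $A$ be the adjacency matrix of the graph from Lemma 1, with rows $A_j$. For every pair of buckets $j<j'$ in the same block, the matrix $M$ has the two rows $A_j+A_{j'}$ and $A_j-A_{j'}$. Its entries lie in $\{-1,0,1\}$, and it has
$$m=dg\Delta(\Delta-1)=O(k\ell r/\epsilon^5)$$
rows. We allow noise in the buckets: the decoder receives the signs of $c_j\pm c_{j'}$, where $c=Ax+\nu$. For $\nu=0$ this is $\operatorname{sign}(Mx)$.

### 3.1 Algorithm

For a pair $j<j'$, declare $j$ the winner if the product of the two signs is positive, and $j'$ otherwise. If the two magnitudes differ, then both measurements are nonzero and the larger magnitude wins. A bucket of strictly larger magnitude than another beats that bucket and everything it beats. Sorting a block by the number of wins therefore sorts it by $|c_j|$, whatever signs are reported for zero measurements.

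> **Block Matching Pursuit**
>
> 1. Sort every block by non-increasing $|c_j|$.
> 2. Set $S\leftarrow\emptyset$. All buckets are unmarked.
> 3. For $t=1,\dots,p$:
>
>    (a) In every block, *select* and mark the first $q_t=2\lambda_t(1+1/\eta)$ unmarked buckets (all of them, if fewer remain).
>
>    (b) While some $i\notin S$ has at least $d/4$ marked neighbors, add $i$ to $S$ and mark all of $\Gamma(i)$.
> 4. Output $S$.

*Figure 2: Identification algorithm.*

**Claim 3.** *The output satisfies $|S|\le20C_0k/\eta$.*

*Proof.* By Lemma 1(a), at most $4C_0kd/\eta$ buckets are ever selected. Each addition to $S$ marks at most $3d/4$ new buckets. As long as $|S|\le s$, expansion gives
$$(1-\eta)d|S|\le|\Gamma(S)|\le4C_0kd/\eta+\tfrac34d|S| .$$
Thus $|S|\le20C_0k/\eta<s$. Since $S$ grows one element at a time, it never reaches size $s$. □

Step 1 takes $O(m)$ time. Step 3(a) advances one pointer per block. For Step 3(b) we keep a counter of marked neighbors at each left vertex, and a queue of vertices whose counters have reached $d/4$. Each edge is processed a constant number of times. Given the adjacency lists of the graph, the total time is $O(m+nd)$.

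### 3.2 Technical lemma

Put $T_1=K$ and $T_{t+1}=\mathrm{Cr}(T_t,\lambda_t)$. By Lemma 1(b), each $i\in K$ has a unique round $t(i)$ with $i\in T_{t(i)}\setminus T_{t(i)+1}$. We regard this round as the deadline for finding $i$. Let $F$ be the set of $i\in K$ that are not in $S$ at the end of round $t(i)$. Then $K\setminus S\subseteq F$ for the final set $S$. Define
$$y=x-x_{K\setminus F},\qquad c'=Ay+\nu .$$

For $i\in F$ and $t=t(i)$, let $B_i$ be the set of $j\in\Gamma(i)$ such that $j$ is unmarked at the end of round $t$ and the edge $(i,j)$ is not crowded with respect to $(T_t,\lambda_t)$. Each condition excludes at most $d/4$ neighbors, so $|B_i|\ge d/2$. Let $B=\bigcup_{i\in F}B_i$.

**Lemma 4.** $\|c'_B\|_1\le\eta\|c'\|_1$.

*Proof.* An element of $K\setminus F$ either belongs to $T_t$ or has entered $S$ before round $t$. In the second case all its neighbors are marked. Consequently:

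(∗) If $j$ is unmarked at the start of round $t$ and has no neighbor in $T_t\setminus F$, then $c_j=c'_j$.

Fix a round $t$ and a block. Let $J$ be the set of buckets of this block that belong to some $B_i$ with $t(i)=t$, and suppose that $J\neq\emptyset$. The block contains the endpoint of an uncrowded edge, so it receives fewer than $2\lambda_t$ edges from $T_t$. In particular $|J|<2\lambda_t$. Each $j\in J$ has a single neighbor in $T_t$, and that neighbor is in $F$. By (∗), $c$ and $c'$ agree on $J$.

The buckets of $J$ stay unmarked in round $t$. So exactly $q_t$ buckets of the block are selected in this round, and each has $|c|$-value at least $\max_{j\in J}|c_j|$. At least $2\lambda_t/\eta$ of them have no neighbor in $T_t$, and on these $c$ and $c'$ agree by (∗). Writing $J'$ for the set of selected buckets, we obtain $\|c'_J\|_1\le\eta\|c'_{J'}\|_1$.

As the round and the block vary, the sets $J$ cover $B$ and the sets $J'$ are disjoint. Summing gives the claim. □

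### 3.3 Approximation guarantees

**Theorem 5.** *The matrix $M$ has*
$$m=O\Big(\epsilon^{-5}\,k\log(n/k)\,\frac{\log k}{\log\log\min(k,n/k)}\Big)$$
*rows. For every $x$ and $\nu$, the algorithm runs in time $O(m+\epsilon^{-1}n\log(n/k))$ and returns a set $S$ of size $O(k/\epsilon)$ with*
$$\|x-x_S\|_1\le(1+\epsilon)\,\mathrm{Err}_k(x)+\frac8d\|\nu\|_1 .$$
*This holds even if the signs of zero measurements are reported arbitrarily.*

*Proof.* Only the error bound remains to be shown. The coordinates in $F$ are the largest ones of $y$, and $|F|\le k\le s/2$. By Lemma 4,
$$\|(Ay)_B\|_1\le\eta\|c'\|_1+\|\nu\|_1\le\eta d\|y\|_1+2\|\nu\|_1 .$$
Since $\|y\|_1=\|x_F\|_1+\mathrm{Err}_k(x)$, Lemma 2 now gives
$$\|x_F\|_1\le10\eta\big(\|x_F\|_1+\mathrm{Err}_k(x)\big)+\frac4d\|\nu\|_1 .$$
As $10\eta\le\epsilon/2\le1/2$, we get $\|x_F\|_1\le\epsilon\,\mathrm{Err}_k(x)+8\|\nu\|_1/d$. Finally, $\|x-x_S\|_1\le\mathrm{Err}_k(x)+\|x_F\|_1$. □

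If comparisons can be chosen adaptively, the factor $r$ disappears. Select the $kd(1+1/\eta)$ buckets of largest magnitude in the whole sketch. For fixed $\epsilon$ this takes $O(k\ell)$ comparisons by linear-time selection [BFP+73]. Then run Step 3(b) once, and Claim 3 still applies. In the analysis, take $F=K\setminus S$ and let $B$ be the set of unmarked neighbors of $F$. Then $|B|\le kd$, and $c=c'$ both on $B$ and on the at least $kd/\eta$ selected buckets outside $\Gamma(K)$. This gives Lemma 4, and the error bound follows as before.

## 4 Lower bound

Fix an identification scheme with an arbitrary real $m\times n$ matrix $M$, a finite approximation factor $C$, and list size $\Lambda k$, where $\Lambda\geq1$ is an integer. In this section $\Gamma(i)$ denotes the set of rows in which column $i$ of $M$ is nonzero, and $\Gamma(T)=\bigcup_{i\in T}\Gamma(i)$.

### 4.1 Hard vectors

Consider a sequence of distinct columns. The *owner* of a row $j$ is the first column $i$ of the sequence with $j\in\Gamma(i)$, if there is one. A set $U$ of columns from the sequence is *closed* if it contains the owner of every row in $\Gamma(U)$.

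**Lemma 6.** *With every sequence associate the pattern $\sigma\in\{-1,0,1\}^m$ in which $\sigma_j=\operatorname{sign}M_{ji}$ if $i$ owns $j$, and $\sigma_j=0$ if $j$ has no owner. Then the output of the decoder on $\sigma$ contains every closed set of size at most $k$.*

*Proof.* Let $U$ be such a set. Move it to the front of the sequence, keeping the order inside $U$ and the order outside $U$. Since $U$ is closed, no row changes its owner. Give the $a$-th column of the new sequence the value $\tau^a$, and give all columns outside the sequence the value zero. For all sufficiently small $\tau>0$, the resulting vector $x$ satisfies $\operatorname{sign}(Mx)=\sigma$ and $\mathrm{Err}_k(x)\le n\tau^{k+1}$. If the output $S$ missed an element of $U$, then $\|x-x_S\|_1\ge\tau^k$. This contradicts (1) as $\tau\to0$. □

We use no other property of the scheme. It remains to show that, if $m$ is small, then in some sequence more than $\Lambda k$ columns lie in closed sets of size at most $k$.

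### 4.2 Technical lemmas

We start with the covering inequality. Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed random subsets of a finite set, and let $\rho\ge1$ be an integer. Define
$$f_u(R)=\Pr[R\subseteq Y_1\cup\dots\cup Y_u],\qquad \phi(R)=\sum_{J\subseteq R}\frac{\rho^{-2|J|}}{f_1(J)} .$$
The function $\phi$ is defined on sets with $f_1(R)>0$, and is increasing under inclusion.

**Lemma 7.** *If $f_1(R)>0$ and $0\le u\le\rho$, then*
$$f_u(R)\ge\Big(\frac u{2\rho}\Big)^{2|R|}\phi(R)^{-u}.$$

*Proof.* We use induction on $u$, for all $R$ at once. For $u=0$ equality holds, with $0^0=1$. Suppose that the claim holds for some $u<\rho$, and put $\alpha=u/(2\rho)\le1/2$. Then
$$f_{u+1}(R)=\mathbb E\, f_u(R\setminus Y)\ge\phi(R)^{-u}\,\mathbb E\,\alpha^{2|R\setminus Y|}.$$
Expanding $\alpha^{2|R\setminus Y|}=\prod_{j\in R}\big(\alpha^2+(1-\alpha^2)\mathbf 1[j\in Y]\big)$ gives
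$$\mathbb E\,\alpha^{2|R\setminus Y|}=\sum_{J\subseteq R}\alpha^{2|R\setminus J|}(1-\alpha^2)^{|J|}f_1(J).$$
By the Cauchy–Schwarz inequality, the product of this sum and $\phi(R)$ is at least
$$\Big(\sum_{J\subseteq R}\alpha^{|R\setminus J|}\Big(\frac{\sqrt{1-\alpha^2}}\rho\Big)^{|J|}\Big)^2=\Big(\alpha+\frac{\sqrt{1-\alpha^2}}{\rho}\Big)^{2|R|}\ge\Big(\frac{u+1}{2\rho}\Big)^{2|R|}.$$
This completes the induction. □

Our sequence will begin with two sets of columns, $W_0$ and $W_1$. The first one hides the dense rows of $M$.

**Lemma 8.** *There are sets of columns $W_0$ and $P$, with $|W_0|\le k/4$ and $|P|\ge n/2$, such that the sets $\Gamma'(i)=\Gamma(i)\setminus\Gamma(W_0)$ satisfy:*

- *$|\Gamma'(i)|\le D:=24m/k$ for every $i\in P$;*
- *$\mathbb E|\Gamma'(X)\cap\Gamma'(X')|\le384m/k^2$ for independent uniform $X,X'\in P$.*

*Proof.* Let $\pi_j$ be the fraction of columns that are nonzero in row $j$. Form $W_0$ from $w=\lfloor k/4\rfloor$ independent uniform columns. Since binomial probabilities are at most 1,
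$$\pi_j(1-\pi_j)^w\le\frac1{w+1}\le\frac4k,\qquad \pi_j^2(1-\pi_j)^w\le\binom{w+2}2^{-1}\le\frac{32}{k^2}.$$
By Markov's inequality, some choice of $W_0$ satisfies both
$$\sum_{j\notin\Gamma(W_0)}\pi_j\le\frac{12m}k\qquad\text{and}\qquad\sum_{j\notin\Gamma(W_0)}\pi_j^2\le\frac{96m}{k^2}.$$
The first sum is the average of $|\Gamma'(i)|$, so $P=\{i:|\Gamma'(i)|\le D\}$ has at least $n/2$ elements. Restricting to $P$ at most doubles each $\pi_j$, which gives the second property. □

The second set hides the collisions inside a random group of columns, with a probability that is not too small.

**Lemma 9.** *There is an absolute constant $C_1\ge1$ with the following property. Let $b\ge1$ and $\rho\ge8$ be powers of two with $b\rho\le k/4$. Then there is a set $W_1$ of at most $k/4$ columns such that, for independent uniform $X_0,\dots,X_{2b-1}\in P$, the sets $\Gamma'(X_a)\setminus\Gamma(W_1)$ are pairwise disjoint with probability at least $\exp(-C_1m/\rho^2)$.*

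*Proof.* Let $Y$ be the union of the sets $\Gamma'(i)$ over $b$ independent uniform columns $i\in P$. Define $f_u$ and $\phi$ using this distribution. Note that $|Y|\le bD\le6m/\rho$. Let $R$ be the set of rows that lie in $\Gamma'(X_a)$ for at least two indices $a$. We will show that
$$\mathbb E\log\frac1{f_\rho(R)}\le \frac{C_1m}{\rho^2}. \tag{2}$$
By Jensen's inequality, this gives $\mathbb E f_\rho(R)\ge\exp(-C_1m/\rho^2)$. The left side is the probability that $R$ is covered by $b\rho$ further random columns. The best fixed choice of those columns is then the required set $W_1$.

Write the indices $a$ as binary strings of length $H=\log_2(2b)$. Let $R_v$ be the union of $\Gamma'(X_a)\cap\Gamma'(X_{a'})$ over the pairs $\{a,a'\}$ that first differ in bit $v$. For $v>H$, put $R_v=\emptyset$. There are at most $2^{1-v}b^2$ such pairs, so Lemma 8 gives
$$\mathbb E|R_v|\le48\cdot2^{-v}m/\rho^2. \tag{3}$$
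Put $I=\log_2\rho-1$ and $R_*=\bigcup_{v>I}R_v$. For $1\le v\le I$, let $u_v=2^{-v-1}\rho$. These are integers, and $2+\sum_v u_v\le\rho$. Using separate copies of $Y$ for the separate parts of $R$, we get
$$f_\rho(R)\ge f_2(R_*)\prod_{v=1}^If_{u_v}(R_v). \tag{4}$$

The factors with $v>H$ equal 1. Consider $v\le\min(I,H)$. Splitting the columns $X_a$ according to bit $v$ shows that $R_v\subseteq Y'\cap Y''$, where $Y'$ and $Y''$ are independent copies of $Y$. Conditioned on $Y''$,
$$\mathbb E\big[\phi(Y'\cap Y'')\mid Y''\big]=\sum_{J\subseteq Y''}\rho^{-2|J|}\,\frac{\Pr[J\subseteq Y']}{f_1(J)}=(1+\rho^{-2})^{|Y''|}\le e^{6m/\rho^3}.$$
Hence $\mathbb E\log\phi(R_v)\le6m/\rho^3$. By Lemma 7 and (3),
$$\mathbb E\log\frac1{f_{u_v}(R_v)}\le(v+2)(\log4)\,\mathbb E|R_v|+\frac{6u_vm}{\rho^3}=O\Big(v2^{-v}\frac m{\rho^2}\Big).$$
These bounds sum to $O(m/\rho^2)$.

It remains to treat $R_*$. This set is contained in $\bigcup_a\Gamma'(X_a)$, which is distributed as $Y_1\cup Y_2$. So $\Pr[R_*=J]\le f_2(J)$ for every $J$, and
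$$\mathbb E\,\frac{\rho^{-2|R_*|}}{f_2(R_*)}\le\sum_{J\subseteq[m]}\rho^{-2|J|}\le e^{m/\rho^2}.$$
By (3), $\mathbb E|R_*|\le96m/\rho^3$. Jensen's inequality gives
$$\mathbb E\log\frac1{f_2(R_*)}\le\frac m{\rho^2}+2(\log\rho)\,\mathbb E|R_*|=O\Big(\frac m{\rho^2}\Big).$$
Together with (4), this proves (2). □

### 4.3 Bound on the sketch length

**Theorem 10.** *Let $n\ge576\Lambda^2k$. Every identification scheme with list size $\Lambda k$ and a finite approximation factor has*
$$m=\Omega\Big(k\log(n/k)\Big(1+\frac{\log k}{\Lambda\log\log(n/k)}\Big)\Big),$$
*where the implied constant is absolute.*

*Proof.* A sequence of $k$ columns is itself a closed set. By Lemma 6, every $k$-subset of $[n]$ therefore lies in one of at most $3^m$ outputs. Thus
$$3^m\ge\binom nk\Big/\binom{\Lambda k}k\ge\Big(\frac n{\Lambda k}\Big)^k\ge e^{k\ell/2},$$
and $m\ge k\ell/3$.

Let $\rho$ be the smallest power of two that is at least $\max(8,\,16C_1m/(k\ell))$. Then $\rho=\Theta(m/(k\ell))$, so it suffices to prove $\rho=\Omega(\log k/(\Lambda\log\ell))$. This is clear if $\rho>k/8$. Otherwise, choose a power of two $b$ with $k/8<b\rho\le k/4$. We have
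$$C_1m/\rho^2\le k\ell/(16\rho)<b\ell/2. \tag{5}$$
Let $W=W_0\cup W_1$ be given by Lemmas 8 and 9, so that $|W|\le k/2$.

*Finding layers.* A *layer* is a set of $b$ columns in $P\setminus W$ whose sets $\Gamma(i)\setminus\Gamma(W)$ are pairwise disjoint. We claim that there are $h=\lceil2\Lambda k/b\rceil$ disjoint layers. Note that $8\Lambda\rho\le h\le16\Lambda\rho$ and $2\Lambda k\le hb\le3\Lambda k$.

Suppose that fewer than $h$ layers have been found, and let $Z$ be their union with $W$. Then $|Z|+2b\le3\Lambda k$. Draw $2b$ independent uniform columns from $P$. Call a draw *wasted* if it lies in $Z$ or repeats an earlier draw. Given the earlier draws, this has probability at most $6\Lambda k/n$. So the probability of at least $b$ wasted draws is at most
$$4^b(6\Lambda k/n)^b\le e^{-b\ell/2}.$$
By (5), this is smaller than the probability in Lemma 9. Some outcome therefore has the disjointness property of that lemma and fewer than $b$ wasted draws. Its other draws contain a new layer, which proves the claim.

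*Ordering the layers.* Give the layers independent uniform *times* in $[0,1]$. Our sequence consists of $W$, followed by the layers in order of increasing time. Put $\delta=1/(48\Lambda)$, and call a layer *early* if its time is below $\delta$. The expected number of columns in early layers is at most $k/16$.

A *path of length $a\ge0$ from $i$* is a sequence $i=i_0,i_1,\dots,i_a$ of columns in non-early layers, in which each column after the first is different from its predecessor and owns one of its predecessor's rows. For a column $i$ in a layer, let $U(i)$ consist of $W$, the early layers, and the endpoints of all paths from $i$. This set contains $i$. It is closed, because $W$ and the early layers form a prefix of the sequence.

Suppose that, for every $i$, the expected number of paths from $i$ is at most $k/16$. Then $\mathbb E|U(i)\setminus W|\le k/8$, so $|U(i)|\le k$ with probability at least $3/4$. For some choice of times, at least $3hb/4>\Lambda k$ columns then lie in closed sets of size at most $k$. This contradicts Lemma 6. Hence, for some $i$, the expected number of paths from $i$ exceeds $k/16$.

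*Counting paths.* Each step of a path uses a row outside $\Gamma(W)$, since the other rows are owned by $W$. Such a row meets each layer in at most one column. Every step thus goes to a strictly earlier layer, and all paths have length less than $h$. Number the at most $D$ rows of each column that lie outside $\Gamma(W)$. A path of length $a$ from $i$ is specified by one of at most $D^a$ strings of row numbers.

Fix such a string, and follow it while revealing the times. First reveal the time of the layer of $i$. At each step, reveal the times of all unrevealed layers that meet the specified row. As long as the path continues, the current layer has the smallest revealed time, say $\tau$. The next step is therefore possible only if the minimum of the newly revealed times lies in $[\delta,\tau)$.

The minimum of $q\ge1$ independent uniform times has density $q(1-z)^{q-1}\le1/z$ at $z$. By induction on $a$, the conditional probability of making $a\geq 1$ further steps from time $\tau\ge\delta$ is at most
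$$\int_\delta^\tau\frac{\log^{a-1}(z/\delta)}{(a-1)!}\,\frac{dz}z=\frac{\log^a(\tau/\delta)}{a!}.$$
With $Q=D\log(1/\delta)$, we conclude that
$$\frac k{16}<\sum_{a<h}\frac{Q^a}{a!}\le\Big(1+\frac Qh\Big)^h\sum_{a<h}\frac{h^a}{a!}\le\Big(e\Big(1+\frac Qh\Big)\Big)^h .$$
Since $D=O(\rho\ell)$ and $h\ge8\Lambda\rho$, we have $Q/h=O(\ell)$. Taking logarithms and using $h\le16\Lambda\rho$ gives $\log k=O(\Lambda\rho\log\ell)$, as required. □

Theorem 10 applies whenever the conclusion of Lemma 6 holds, which gives two extensions.

First, suppose that the decoder only has to return a superset of the support of a $k$-sparse vector, but zero measurements may be reported with any sign. In the proof of Lemma 6, the $k$-sparse vector $x_U$ has signs $\sigma_j$ on $\Gamma(U)$ and zero measurements elsewhere. So $\sigma$ is a legal report for $x_U$, and the output must contain $U$.

Second, the sign can be replaced by any fixed quantizer with finitely many intervals, possibly a different one for each row. After the hard vectors are multiplied by a large constant, their quantized measurements are determined by $\sigma$.

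Combining Theorems 5 and 10 gives the result stated in the abstract.

**Corollary 11.** *Fix $\epsilon\in(0,1]$, a constant $\gamma\ge1$, and an integer $\Lambda$ that is sufficiently large in terms of $\epsilon$. For $576\Lambda^2k\le n\le k\exp(\log^\gamma k)$, the smallest sketch length of an identification scheme with list size $\Lambda k$ and approximation factor $1+\epsilon$ is*
$$\Theta\Big(k\log(n/k)\cdot\frac{\log k}{\log\log(n/k)}\Big).$$

## A Construction of the blocked graph

We prove Lemma 1. Let $g=\lceil k/r\rceil\le2k/r$. For integers $1\le u\le k$, put
$$z(u)=1+\log\frac ku,\qquad\theta(u)=\frac1{32\min(\ell,z(u))},\qquad\lambda(u)=\Big\lceil\frac{256\sqrt{uk}}g\Big\rceil .$$
Define $u_1=k$ and $u_{t+1}=\lfloor16\,\theta(u_t)u_t\rfloor$. Let $p$ be the last index with $u_p>0$, and set $\lambda_t=\lambda(u_t)$.

The sequence $u_t$ at least halves at each step. Let $\mu=\min(\ell,\log k)$. After $O(\sqrt\mu)$ steps we have $z(u_t)\ge\sqrt\mu$, and every later step divides $u_t$ by at least $\sqrt\mu$. Hence $p=O(\sqrt{\log k}+\log k/\log\mu)=O(r)$, and
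$$g\sum_t\lambda_t\le gp+256\sum_t\sqrt{u_tk}\le C_0k$$
for an absolute constant $C_0\geq1$. This proves (a) and determines $s$.

Let $d=\lceil\max(512,4/\eta)\,\ell\rceil$, and let $\Delta$ be the smallest integer with $g\Delta\ge\max(256k,\,e^2s/\eta)$. Every left vertex chooses an independent uniform bucket in every table.

Suppose that each table is divided into $N$ equal *cells*, which will be either its buckets or its blocks. The *load* of a cell is the number of edges it receives from a given set $T$ of size $u$. The *$\lambda$-excess* of $T$ is the sum of $\max(0,\text{load}-\lambda)$ over all cells. Reveal the $du$ edges of $T$ one at a time. Each increases the excess with conditional probability at most $u/(\lambda N)$. The Chernoff bound gives
$$\Pr[\lambda\text{-excess}\ge\theta du]\le\Big(\frac{eu}{\theta\lambda N}\Big)^{\theta du}. \tag{6}$$
We apply (6) in three cases.

1. The cells are blocks, $u\le k$, $\lambda=\lambda(u)$ and $\theta=\theta(u)$.
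2. The cells are buckets, $u\le k$, $\lambda=1$ and $\theta=\theta(u)$.
3. The cells are buckets, $u\le\min(s,n)$, $\lambda=1$ and $\theta=\eta$.

In the first two cases, write $z=z(u)$. Then $u/(\lambda N)\le\sqrt{u/k}/256$, so the base in (6) is at most $e^{3/2}ze^{-z/2}/8\le e^{-z/4}$. Moreover,
$$\theta dz/4\ge4\max(\ell,z)\ge2(\ell+z)=2\log(en/u).$$
In the third case the base is at most $u/(es)$. Since $s\ge k$,
$$\eta d\log(es/u)\ge4\ell\log(es/u)\ge2\log(en/u).$$
So in all three cases (6) is at most $(en/u)^{-2u}$. A union bound over all sets $T$ gives a total failure probability of at most $3\sum_{u=1}^n(en/u)^{-u}\le3/n<1$. Fix a graph for which none of these events occurs.

For buckets, the $1$-excess of $T$ equals $d|T|-|\Gamma(T)|$. Case 3 therefore gives (c).

A cell of load at least $2\lambda$ contributes at least half of its load to the $\lambda$-excess. By cases 1 and 2, a set $T$ of size $u\le k$ has at most $4\theta(u)du$ crowded edges with respect to $\lambda(u)$. It follows that $|\mathrm{Cr}(T,\lambda(u))|\le16\,\theta(u)u$. Since $\mathrm{Cr}(T,\lambda)$ is increasing in $T$, the same bound holds whenever $|T|\le u$. By induction, $|T_t|\le u_t$ for all $t\le p+1$, which proves (b). □
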